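\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\what}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\Dmenu}{D_{\mathrm{menu}}}
\newcommand{\Dcal}{D_{\mathrm{cal}}}
\newcommand{\Dsize}{D_{\mathrm{size}}}
\newcommand{\cpgen}{\texttt{CP-Gen}}

\title{The Minimax Excess Size of Label Prediction Sets:\\
An Exact Limit for Bounded Classes over Infinitely Many Labels}
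\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small prediction sets are often learned by minimizing size over a function class under an empirical coverage constraint. Bai et al.\ (2022) show that the result is approximately valid and nearly as small as the best valid member of the class, provided that coverage and size both concentrate uniformly. We determine how far this guarantee can be extended by any algorithm, efficient or not. Our setting is i.i.d.\ data, a countably infinite label space, and classes of label sets of bounded cardinality.

For every such class and every miscoverage level $\alpha$, we compute the limiting minimax excess size when the coverage error is required to vanish. It is infinite if all list DS dimensions of the class are infinite. Otherwise it equals the maximum of $\alpha a+(1-\alpha)b$ over finitely many integer pairs $(a,b)$, namely those for which a new combinatorial dimension is infinite. The limit is approached at rate $\widetilde O(n^{-1/2})$, with a sample size that is nearly linear in the dimensions, and linear dependence is necessary. We also identify all the curves that occur. For example, one class can be matched in size at $90\%$ coverage, while no algorithm can match it at $89\%$.
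\end{abstract}

\section{Introduction}

A prediction set for classification returns a few candidate labels for each input. It should contain the true label with probability $1-\alpha$, and it should be small on average. The algorithm \cpgen\ of \citet{bai2022} pursues both goals by constrained empirical risk minimization (ERM) over a class $\mc C$ of prediction sets. Their Proposition~2 bounds its coverage error and its excess size by two uniform deviations over $\mc C$, one for each loss. These are controlled in turn by a VC dimension and a Rademacher complexity.

This gives a sufficient condition for one algorithm. When the condition fails, an algorithm that outputs sets from outside $\mc C$ might still match the class, or might come within a fixed number of labels of it. The theory of list learning answers questions of this kind when the list size is fixed. Here the size is constrained only on average. The learner may overspend on some inputs and save on others, and a competitor may save by giving up on an $\alpha$ fraction of the examples.

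This paper finds the best possible guarantee for every class of label sets of size at most $M$. The bound on the size is Assumption~A1 of \citet{bai2022}. Unless stated otherwise, the label space is countably infinite.
\begin{itemize}[leftmargin=1em]
\item We introduce the \emph{fork dimensions} $\FD_{a,b}$ (Section~\ref{sec:fork}). Until the sample size is comparable to $\FD_{a,b}$, every algorithm with sufficiently small coverage error must exceed the best size in the class by nearly $\alpha a+(1-\alpha)b$ (Theorem~\ref{thm:lower}).

\item We show that forks and the known obstruction to list learning are the only obstructions. Constrained ERM over a finite, data-dependent surrogate class meets the lower bounds (Theorem~\ref{thm:upper}). This yields the exact limiting excess size, and so a necessary and sufficient condition for it to be zero (Theorem~\ref{thm:exact}).

\item As a function of $\alpha$, a finite limit is nonnegative, nondecreasing, convex and piecewise linear, with finitely many pieces and integer coefficients. Every such function occurs (Proposition~\ref{prop:curves}). In particular, whether a class can be matched depends on the coverage level.

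\item For finitely many labels, the formula holds up to an explicit error. If the sets are nonempty and the number of labels is large relative to $M^2$ and $M/(1-\alpha)$, the VC assumption of \citet{bai2022} is necessary (Corollary~\ref{cor:finite}).
\end{itemize}
Our results concern sample size only. We make no claim about running time.

\subsection{Related work}

\paragraph{Optimizing efficiency under a coverage constraint}
Oracle inequalities based on uniform convergence go back at least to work on minimum-volume sets \citep{scott2006}. In conformal prediction they appear in \citet{yang2021}, \citet{bai2022} and \citet{lebars2025}. \citet{liang2024} include the test input when they compare the sizes of candidate sets, and we use the same device. \citet{ohn2026} develops a minimax theory under smoothness assumptions on the conditional density. We assume no smoothness, and our bounds match for each individual class.

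\paragraph{Multiclass and list learning}
The closest results are for lists of fixed size. The DS dimension \citep{daniely2014} characterizes multiclass learning \citep{brukhim2022}, and its list version characterizes list learning \citep{charikar2023}. \citet{pabbaraju2026}, building on \citet{hanneke2026a}, obtained the optimal dependence on these dimensions. We use his theorem as Fact~\ref{fact:orient}. \citet{li2026} study competitors that are tuples of hypotheses, and \citet{hanneke2026b} study learning when several answers are correct. To our knowledge, no characterization was known when sizes vary with the input and are compared on average.

\paragraph{Techniques}
Reducing the labels to a short menu and then applying a Natarajan-type dimension is the strategy of \citet{brukhim2022}. Counting shattered sets as a potential function is due, in the form closest to ours, to \citet{alon2021}. Our new step is a two-stage potential for two kinds of obstruction that are limited only jointly: each kind alone may be shattered without bound. Labels that identify a hypothesis, which we use in Section~\ref{sec:examples}, appear in \citet{daniely2014}.

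\section{Preliminaries}

\paragraph{Coverage and efficiency}
The input space $\mc X$ and the label space $\mc Y$ are countable, which avoids questions of measurability. The class $\mc C$ consists of maps $C:\mc X\to2^{\mc Y}$ with $|C(x)|\le M$, not all identically empty. For $\alpha\in(0,1)$ and a distribution $P$ of $(X,Y)$, let
\[
\OPT_\alpha(P)=\inf\big\{\E|C(X)|:\ C\in\mc C,\ P(Y\notin C(X))\le\alpha\big\}.
\]
We call $P$ \emph{feasible} if this is finite. The letter $K$ denotes absolute constants.

\paragraph{Minimax excess size}
An algorithm receives $n$ i.i.d.\ examples and a test input $X$. It returns any set $\what C(X)\subset\mc Y$, possibly at random. It is \emph{$\eps$-valid} if $\P(Y\notin\what C(X))\le\alpha+\eps$ for every feasible $P$, where the probability includes the sample. Define
\[
\mc E_n(\alpha,\eps)=\inf_{\eps\text{-valid }\what C}\ \sup_{P\text{ feasible}}\Big\{\E|\what C(X)|-\OPT_\alpha(P)\Big\},
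\qquad
\Gamma(\alpha)=\lim_{\eps\downarrow0}\lim_{n\to\infty}\mc E_n(\alpha,\eps).
\]
Both limits exist by monotonicity. Whenever the two uniform deviations of \citet{bai2022} vanish uniformly in $P$, their guarantee gives $\Gamma(\alpha)=0$.

\paragraph{List DS dimension}
A finite nonempty set $V\subset\mc Y^d$ is an \emph{$\ell$-pseudo-cube} if, for each $v\in V$ and each $i$, at least $\ell+1$ words of $V$ (including $v$) agree with $v$ outside coordinate $i$. For inputs $x_1,\dots,x_d$, with repetitions allowed, put
\[
W(x_1,\dots,x_d)=\bigcup_{C\in\mc C}C(x_1)\times\dots\times C(x_d).
\]
Let $\DS_\ell$ be the supremum of the $d$ for which some such set contains an $\ell$-pseudo-cube, and $0$ if there is none. It is nonincreasing in $\ell$. The following is the main theorem of \citet{pabbaraju2026}, combined with the orientation and compactness lemmas used there, and applied to $W(x_1,\dots,x_w)$.

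\begin{fact}\label{fact:orient}
Let $\ell\ge1$ and $\DS_\ell\le\Delta<\infty$. For any $x_1,\dots,x_w$ there are maps $\Lambda_1,\dots,\Lambda_w$ from $\mc Y^{w-1}$ to sets of at most $\ell$ labels, such that each $v\in W(x_1,\dots,x_w)$ has $v_i\notin\Lambda_i(v_{-i})$ for at most $\Delta$ indices $i$.
\end{fact}

\subsection{The fork dimension}\label{sec:fork}

A \emph{demand} at an input $x$ is one of three conditions on $C$: a \emph{label demand} $[y\in C(x)]$, a \emph{size demand} $[|C(x)|\le k]$, or a \emph{joint demand}, which imposes both. Let $0\le k\le M$ be an integer and let $y_1,\dots,y_r$ be distinct labels. There are two kinds of \emph{fork} of \emph{shape} $(k,r)$ at $x$, each a set of demands:
\begin{align*}
\text{miss fork }(r\ge0):\quad&[\,|C(x)|\le k\,],\ [y_1\in C(x)],\ \dots,\ [y_r\in C(x)];\\
\text{hit fork }(r\ge1):\quad&[\,|C(x)|\le k\text{ and }y_1\in C(x)\,],\ [y_2\in C(x)],\ \dots,\ [y_r\in C(x)].
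\end{align*}
The first demand listed is the \emph{cheap} one. The \emph{gain} of the fork is $r-k$, which may be negative. A class $U\subset\mc C$ \emph{shatters} a sequence of forks if, however one demand is selected from each term, some member of $U$ satisfies all the selected demands. Inputs and forks may repeat. The empty sequence is shattered if and only if $U\ne\emptyset$.

\begin{definition}[Fork dimension]
For integers $a,b$, let $\FD_{a,b}$ be the supremum of the $d\ge1$ such that $\mc C$ shatters a sequence of $d$ miss forks of a common shape with gain $a$, followed by $d$ hit forks of a common shape with gain $b$. It is $0$ if there is no such $d$.
\end{definition}

A learner that does not know which demand was selected must output all $r$ labels. If the cheap demand is usually selected, the competitor pays about $k$. At a hit fork it still covers a label while doing so. At a miss fork it may not, so miss forks can carry only about an $\alpha$ fraction of the mass. This suggests an excess of $\alpha a+(1-\alpha)b$.

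\section{The limiting excess size}

\subsection{Algorithm}

Fix a target excess $\gamma\ge0$ and integers $\ell\ge M$ and $\Delta\ge1$ such that
\begin{equation}\label{eq:hyp}
\DS_\ell\le\Delta,\qquad\text{and}\qquad \FD_{a,b}\le\Delta\ \text{ whenever }\ \alpha a+(1-\alpha)b>\gamma.
\end{equation}
We replace $\mc C$ by a finite class in two steps. The first restricts each input to a short \emph{menu} of labels. Its proof is a standard compression argument (Appendix~\ref{app:menu}).

\begin{proposition}[Menus]\label{prop:menu}
Suppose $\DS_\ell\le\Delta$. Let $s=\lfloor\log_2m\rfloor+1$, and assume $m\ge4\Delta s$. From $m$ i.i.d.\ examples one can build a family $\mc M$ of maps $\mu:\mc X\to2^{\mc Y}$, with $|\mu(x)|\le\ell s$ and $\log|\mc M|\le K\Delta\log^2m$, that has the following property. For each fixed $P$ and $C\in\mc C$, with probability at least $1-1/m$, some $\mu\in\mc M$ satisfies
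\[
P\big(Y\in C(X)\setminus\mu(X)\big)\le\eta:=K\Delta\log^2(m)/m.
\]
\end{proposition}

The second step is our main combinatorial result (Appendix~\ref{app:surrogate}).

\begin{proposition}[Finite surrogate class]\label{prop:surrogate}
Assume \eqref{eq:hyp}. Let $Z\subset\mc X$ be finite and nonempty, and let $|\mu(x)|\le p$ on $Z$, where $p\ge M$. There is a family $\mc G(Z,\mu)$ of maps $G$ on $Z$, with $G(x)\subset\mu(x)$ and
\[
\log|\mc G(Z,\mu)|\le KMp\Delta\,(p+\log|Z|)\log(2p|Z|),
\]
that has the following property. Let $C\in\mc C$, and let $H$ be any set of pairs $(x,y)$ with $x\in Z$ and $y\in C(x)\cap\mu(x)$. Then there are $G\in\mc G(Z,\mu)$ and integers $-M\le b\le a\le p$ with $\alpha a+(1-\alpha)b\le\gamma$ such that
\begin{enumerate}[label=(\alph*),topsep=0pt]
\item $|G(x)|\le|C(x)|+a$ for all $x\in Z$;
\item $y\in G(x)$ and $|G(x)|\le|C(x)|+b$ for all $(x,y)\in H$.
\end{enumerate}
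\end{proposition}

The pair $(a,b)$ depends on $C$ and $H$. Algorithm~\ref{alg} does not need to know it, since it searches the whole surrogate class.

\begin{algorithm}[t]
\caption{Constrained ERM over a surrogate class}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mc C,\alpha,\gamma,\ell,\Delta$ as in \eqref{eq:hyp}; $n$ examples; test input $X$.
\STATE Let $m=\lfloor n/3\rfloor$. Form disjoint datasets $\Dmenu,\Dcal,\Dsize$ of $m$ examples each, where the last example of $\Dsize$ is the test example. The labels of $\Dsize$ are never read.
\STATE Build $\mc M$ from $\Dmenu$. Let $Z$ be the set of inputs in $\Dcal$ and $\Dsize$, and let $\mc G=\bigcup_{\mu\in\mc M}\mc G(Z,\mu)$, with $p=\ell s$.
\STATE Let $\eps_0=\eta+\sqrt{\log(m)/m}$. Choose $\what G\in\mc G$ of least average size on $\Dsize$, subject to miscoverage at most $\alpha+\eps_0$ on $\Dcal$. Break ties by a fixed order. If no member qualifies, let $\what G\equiv\emptyset$.
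\ENSURE $\what C(X)=\what G(X)$.
\end{algorithmic}
\end{algorithm}

\subsection{Theory}

We first state the guarantee of Algorithm~\ref{alg} (Appendix~\ref{app:upper}), and then the lower bounds (Appendix~\ref{app:lower}).

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:hyp}, with $\mc Y$ finite or infinite. For $n\ge3$,
\[
\mc E_n(\alpha,\eps_n)\le\gamma+\eps_n,\qquad\text{where}\qquad \eps_n=K\sqrt{\ell^3\Delta\log^3(\ell n)/n}.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold for all $n\ge1$ and $\eps\ge0$.
\begin{enumerate}[label=(\alph*),topsep=0pt]
\item (Forks) Let $\rho=M+\max\{a,b,0\}$. Let $t,d$ be integers with $1/(1-\alpha)\le t\le d\le\FD_{a,b}$, and suppose that $\mc Y$, finite or infinite, has at least $(t+1)\rho$ labels. Then
\[
\mc E_n(\alpha,\eps)\ge\alpha a+(1-\alpha)b-\frac{2\rho}{t}-t\rho\Big(\eps+\frac{2n}{d}\Big).
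\]
\item (Pseudo-cubes) If $\mc Y$ is infinite and $d$ is an integer with $1\le d\le\DS_\ell$, then
\[
\mc E_n(\alpha,\eps)\ge\ell+1-M-(\ell+1)\Big(\frac nd+\frac{2\eps}{1-\alpha}\Big).
\]
\end{enumerate}
\end{theorem}

Together they give our main result (Appendix~\ref{app:exact}). Write $\mc P=\{(a,b)\in\mathbb Z^2:\FD_{a,b}=\infty\}$.

\begin{theorem}[Exact limit and sample size]\label{thm:exact}
Let $\mc Y$ be infinite, let the sets in $\mc C$ have size at most $M$, and let $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*),topsep=0pt]
\item (Limit) If $\DS_\ell=\infty$ for every $\ell$, then $\Gamma(\alpha)=\infty$. Otherwise $\mc P$ is finite, contains $(0,0)$, and
\begin{equation}\label{eq:formula}
\Gamma(\alpha)=\max_{(a,b)\in\mc P}\ \big\{\alpha a+(1-\alpha)b\big\}.
\end{equation}
\item (Sample size) For $\gamma\ge0$ let $\ell=M+\lfloor\gamma\rfloor$. Let $\Delta_\gamma$ be the supremum of $\DS_\ell$ and of all $\FD_{a,b}$ with $\alpha a+(1-\alpha)b>\gamma$. Then $\Gamma(\alpha)\le\gamma$ if and only if $\Delta_\gamma<\infty$. In that case $\mc E_n(\alpha,\eps)\le\gamma+\eps$ for some $n=\widetilde O(\ell^3(\Delta_\gamma+1)/\eps^2)$. Conversely, there is $c=c(\alpha,\gamma,M)>0$ such that $\mc E_n(\alpha,c)>\gamma+c$ whenever $1\le n\le c\Delta_\gamma$.
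\end{enumerate}
\end{theorem}

Taking $\gamma=0$ answers the original question. Some algorithm has vanishing coverage error and vanishing excess size exactly when $\Delta_0<\infty$, and then both errors can be made $\widetilde O(n^{-1/2})$.

\paragraph{Optimality of the rate}
The factor $\sqrt{\Delta/n}$ cannot be improved for all classes at once. Let $\mc C$ consist of the singleton predictions of a binary class of VC dimension $\Delta\ge2$. Then \eqref{eq:hyp} holds with $\ell=1$ and $\gamma=0$. Given $\what C$, predict the element of $\what C(X)\cap\{0,1\}$ if there is exactly one, and toss a coin otherwise. For binary $Y$, this classifier has error $\P(Y\notin\what C(X))+\frac12(\E|\what C(X)\cap\{0,1\}|-1)$. For $\alpha<1/2$ and large $n$, every classifier has excess error $\Omega(\sqrt{\alpha\Delta/n})$ on some distribution whose best error in the class is $\alpha$ \citep{devroye1995}. Hence $\eps+\frac12\mc E_n(\alpha,\eps)=\Omega(\sqrt{\alpha\Delta/n})$.

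\subsection{Finitely many labels}

The lower bound uses spare labels to exhaust the learner's miscoverage budget. With finitely many labels this works up to an error (Appendix~\ref{app:exact}).

\begin{corollary}[Finite label spaces]\label{cor:finite}
Let $|\mc Y|=L<\infty$.
\begin{enumerate}[label=(\alph*),topsep=0pt]
\item Let $\Gamma^*$ be the maximum in \eqref{eq:formula}, attained at $(a,b)$. Put $\rho=M+\max\{a,b,0\}$ and $t=\lfloor L/\rho\rfloor-1$. If $t\ge1/(1-\alpha)$, then $\Gamma^*-2\rho/t\le\Gamma(\alpha)\le\Gamma^*$.
\item Suppose that all sets $C(x)$ are nonempty and that $L\ge(M+1)\big(1+\max\{4M+4,\lceil1/(1-\alpha)\rceil\}\big)$. If the functions $(x,y)\mapsto\mathbf 1\{y\notin C(x)\}$ have infinite VC dimension, then $\Gamma(\alpha)\ge1/2$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}

Formula \eqref{eq:formula} restricts the shape of $\Gamma$. The only further restriction is monotonicity (Appendix~\ref{app:curves}).

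\begin{proposition}[All possible curves]\label{prop:curves}
Let $\mc X$ and $\mc Y$ be infinite. A function $g:(0,1)\to\mathbb R$ equals $\Gamma$ for some class of sets of bounded size if and only if
\[
g(\alpha)=\max_j\ \{\alpha a_j+(1-\alpha)b_j\}
\]
for finitely many integer pairs with $a_j\ge b_j$, one of which is $(0,0)$.
\end{proposition}

\paragraph{A class that can be matched at 90\% coverage and not at 89\%}
Fix ten \emph{public} labels. For each finite partial function $f$ from $\mc X$ to these labels, reserve eleven \emph{private} labels $\tau_0,\dots,\tau_{10}$ that no other $f$ uses. Let $C_f(x)=\{f(x),\tau_1,\dots,\tau_{10}\}$ where $f$ is defined, and $C_f(x)=\{\tau_0\}$ elsewhere. This is the construction of Appendix~\ref{app:curves} for the pair $(9,-1)$, so
\[
\Gamma(\alpha)=\max\{0,\ 10\alpha-1\}.
\]
Both uniform convergence conditions fail for this class: its VC dimension is infinite, and its sizes realize every finite pattern of $1$ and $11$. Indeed, let $X$ be uniform on $d$ inputs and $Y=f(X)$ for a uniformly random $f$. Any algorithm that returns a member of the class, including \cpgen, then has average coverage at most $1/10+n/d$. Algorithm~\ref{alg} nevertheless has vanishing coverage error and excess size for every $\alpha\le0.1$, and no algorithm does for any $\alpha>0.1$.

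\section{Conclusion}

For label sets of bounded size over infinitely many labels, the fork dimensions and the list DS dimensions determine the best guarantee that any algorithm can offer against a given class. We have not determined the optimal dependence on $M$, the rate of convergence for each individual class, or the exact limit for small label spaces. Extensions to length and volume are also open.

\appendix

\section{Proof of Proposition~\ref{prop:menu}}\label{app:menu}

Put $w=2\Delta$, and fix the maps of Fact~\ref{fact:orient} for every input sequence of length $w$. For a sequence $T$ of $w-1$ examples and $i\le w$, define $\Lambda_{T,i}(x)$ as follows: insert $x$ at position $i$ among the inputs of $T$, and evaluate the resulting map $\Lambda_i$ at the labels of $T$. Let $\mc M$ consist of all unions of at most $s$ such lists, with each $T$ taken from the sample. A menu is described by its positions $i$ and its sample indices. There are at most $(1+wm^{w-1})^s\le\exp(K\Delta\log^2m)$ descriptions.

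Fix $C$, and consider any nonempty part of the sample on which $y\in C(x)$. Draw $w$ examples from it uniformly with replacement. Their labels form a word of $W(x_1,\dots,x_w)$, so at most $\Delta=w/2$ positions are missed. By averaging, some $\Lambda_{T,i}$ covers at least half of that part. Repeating this on the uncovered examples at most $s$ times gives a menu that covers every sample point with $y\in C(x)$.

A fixed description involves at most $ws\le m/2$ examples, and its menu is independent of the others. The probability that this menu covers every sample point with $y\in C(x)$, while $P(Y\in C(X)\setminus\mu(X))>\eta$, is therefore at most $e^{-\eta m/2}$. A union bound over the descriptions finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:surrogate}}\label{app:surrogate}

Call an integer tuple $(k,r,k',r')$ \emph{forbidden} if $0\le k,k'\le M$, $0\le r\le p$, $1\le r'\le p$, and
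\[
\alpha(r-k)+(1-\alpha)(r'-k')>\gamma.
\]
We fix a forbidden tuple in Steps 1--3.

\paragraph{Step 1: Two potentials}
Consider only forks at inputs $x\in Z$ whose labels lie in $\mu(x)$. Let $\mc F_1$ be the set of such miss forks of shape $(k,r)$, and $\mc F_2$ the set of such hit forks of shape $(k',r')$. Each set has at most $q=|Z|p2^p$ elements. For $U\subset\mc C$ define
\[
\Phi_1(U)=\sum_{\substack{\sigma\in\mc F_1^*,\ \tau\in\mc F_2^{\Delta+1}\\ U\text{ shatters }\sigma\tau}}2^{|\sigma|},
\qquad\qquad
\Phi_2(U)=\sum_{\substack{\tau\in\mc F_2^*\\ U\text{ shatters }\tau}}2^{|\tau|}.
\]
Here $\mc F^*$ is the set of finite sequences from $\mc F$, including the empty one, and $\sigma\tau$ is the concatenation. Both potentials are monotone in $U$.

Subsequences of shattered sequences are shattered. So by \eqref{eq:hyp}, only terms with $|\sigma|\le\Delta$ occur in $\Phi_1$, which is therefore an integer at most $(2q)^{2\Delta+2}$. If $\Phi_1(U)=0$, then taking $\sigma$ empty shows that $U$ shatters no $\tau$ of length $\Delta+1$. If moreover $U\ne\emptyset$, then $1\le\Phi_2(U)\le(2q)^{\Delta+1}$. For nonempty $U$, define its \emph{stage} to be $j=1$ if $\Phi_1(U)>0$, and $j=2$ otherwise. In both cases
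\begin{equation}\label{eq:range}
1\le\Phi_j(U)\le(2q)^{2\Delta+2}.
\end{equation}

\paragraph{Step 2: Heavy demands}
Let $U\neq\emptyset$ have stage $j$, and write $U[\delta]$ for the members of $U$ that satisfy a demand $\delta$. Call $\delta$ \emph{heavy} for $U$ if
\[
\Phi_j(U[\delta])>\theta\,\Phi_j(U),\qquad\text{where }\ \theta=1-\frac1{2p+2}.
\]
\emph{We claim that no fork $F\in\mc F_j$ consists entirely of heavy demands.}

Let $A$ be the total weight of the terms that occur in $\Phi_j(U[\delta])$ for every $\delta\in F$. Prepending $F$ to such a term gives a sequence shattered by $U$. This map is injective and doubles the weight, so $A\le\Phi_j(U)/2$. Every other term of $\Phi_j(U)$ occurs for at most $|F|-1$ of the demands. Hence
\[
\sum_{\delta\in F}\Phi_j(U[\delta])\le(|F|-1)\Phi_j(U)+A\le\big(|F|-\tfrac12\big)\Phi_j(U).
\]
As $|F|\le p+1$, the smallest summand is at most $\theta\,\Phi_j(U)$, which proves the claim. Define
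\[
G_U(x)=\{y\in\mu(x):\text{ the label demand for $y$ at $x$ is heavy for }U\}.
\]

\paragraph{Step 3: A dichotomy}
Fix $C$ and $H$ as in the proposition. Call a map $G$ \emph{consistent} if $y\in G(x)$ for all $(x,y)\in H$. Call the following demands \emph{true}; they are all satisfied by $C$:
\begin{itemize}[topsep=0pt,itemsep=0pt]
\item the label demands for $(x,y)\in H$;
\item the size demands with bound $k$ at those $x\in Z$ with $|C(x)|\le k$;
\item the joint demands with bound $k'$ for those $(x,y)\in H$ with $|C(x)|\le k'$.
\end{itemize}
Start with $U=\mc C$. While some true demand $\delta$ is not heavy for $U$, replace $U$ by $U[\delta]$. We always have $C\in U$, and the stage can only change from $1$ to $2$. Each step multiplies the potential of the current stage by at most $\theta$. By \eqref{eq:range}, the process stops within
\[
T=\lceil Kp\Delta(p+\log|Z|)\rceil
\]
steps. All true demands are then heavy, so $G_U$ is consistent. Moreover, one of the following holds:
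\begin{enumerate}[label=(\Roman*),topsep=0pt,itemsep=0pt]
\item $|G_U(x)|<r$ for all $x\in Z$ with $|C(x)|\le k$;
\item $|G_U(x)|<r'$ for all $(x,y)\in H$ with $|C(x)|\le k'$.
\end{enumerate}
Indeed, suppose the final stage is $1$ and (I) fails at $x$. The size demand at $x$ and $r$ labels of $G_U(x)$ then form a fork in $\mc F_1$ with only heavy demands. Suppose instead that the final stage is $2$ and (II) fails at $(x,y)$. The joint demand for $(x,y)$ and $r'-1$ other labels of $G_U(x)$ then form such a fork in $\mc F_2$. Both cases contradict Step 2.

\paragraph{Step 4: Intersections}
Let $\mc G_0$ consist of $\mu$ and all maps $G_U$, over all forbidden tuples and all nonempty $U$ obtained from $\mc C$ by imposing at most $T$ demands. These demands range over inputs in $Z$ and labels in the menu, with bound $k$ for size demands and $k'$ for joint demands. The family $\mc G_0$ depends on neither $C$ nor $H$, and
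\[
|\mc G_0|\le1+(p+1)^4(3p|Z|+1)^T.
\]
Let $\mc G(Z,\mu)$ consist of the empty map and all pointwise intersections of between $1$ and $2M+2$ members of $\mc G_0$. It satisfies the stated bound on cardinality.

If $H$ is empty, take the empty map and $a=b=0$. Otherwise, for each value $k$ of $|C(x)|$ on $Z$, choose a consistent $G'\in\mc G_0$ that minimizes $\max\{|G'(x)|:x\in Z,\ |C(x)|=k\}$. For each value $k'$ of $|C(x)|$ on $H$, choose one that minimizes $\max\{|G'(x)|:(x,y)\in H,\ |C(x)|=k'\}$. These exist because $\mu$ is consistent. Let $G$ be the intersection of the chosen maps, which is consistent, and put
\[
a=\max_{x\in Z}\big(|G(x)|-|C(x)|\big),\qquad b=\max_{(x,y)\in H}\big(|G(x)|-|C(x)|\big).
\]
Then (a) and (b) hold, and $-M\le b\le a\le p$. Let the maxima be attained at $x$ and at $(x',y')$, and set
\[
(k,r,k',r')=\big(|C(x)|,\ |G(x)|,\ |C(x')|,\ |G(x')|\big).
\]
Note that $r'\ge1$, as $y'\in G(x')$. If $\alpha a+(1-\alpha)b>\gamma$, this tuple is forbidden and Step 3 applies. In case (I), the map chosen for $k$ has size less than $r$ at $x$. In case (II), the map chosen for $k'$ has size less than $r'$ at $x'$. Both are impossible, since each chosen map contains $G$. \qed

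\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $B=\ell^3\Delta\log^3(\ell n)$. If $\eps_n\ge1$, the empty set proves the claim. Otherwise, taking the constant in $\eps_n$ large, we have $n\ge B$ and $m\ge4\Delta s$, and we run Algorithm~\ref{alg}. Propositions~\ref{prop:menu} and~\ref{prop:surrogate} give $\log|\mc G|\le KB$.

The map $\what G$ does not change when $\Dsize$ is permuted. By exchangeability, $\P(Y\notin\what C(X))$ and $\E|\what C(X)|$ equal the expected average miscoverage and the expected average size of $\what G$ on $\Dsize$.

Fix a feasible $P$ and any $C\in\mc C$ with miscoverage at most $\alpha$. With probability at least $1-4/m$, the following three events hold.
\begin{enumerate}[label=(\roman*),topsep=0pt]
\item Some $\mu\in\mc M$, chosen as a function of $\Dmenu$, has $P(Y\in C(X)\setminus\mu(X))\le\eta$.
\item In each of $\Dcal$ and $\Dsize$, at most a fraction $\alpha+\eps_0$ of the examples have $y\notin C(x)\cap\mu(x)$.
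\item For all $G\in\mc G$, the miscoverage rates on $\Dcal$ and $\Dsize$ differ by at most $K\sqrt{B/m}$.
\end{enumerate}
Here (i) is Proposition~\ref{prop:menu}, and (ii) is Hoeffding's inequality given $\Dmenu$. For (iii), pair the $i$th example of $\Dcal$ with the $i$th example of $\Dsize$. Condition on $\Dmenu$ and on the unordered pairs. This fixes $Z$ and $\mc G$, while the orders within the pairs remain independent and uniform. Hoeffding's inequality and a union bound over $\mc G$ give (iii).

On these events, let $H$ consist of the examples of $\Dcal$ and $\Dsize$ with $y\in C(x)\cap\mu(x)$. Take $G,a,b$ from Proposition~\ref{prop:surrogate}. By (ii), $G$ satisfies the constraint of the algorithm, and hence so does $\what G$. By (iii), the miscoverage of $\what G$ on $\Dsize$ is at most $\alpha+\eps_0+K\sqrt{B/m}$. By (ii) and $0\le a-b\le2p$, the average of $|G(x)|-|C(x)|$ on $\Dsize$ is at most
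\[
b+(\alpha+\eps_0)(a-b)\le\gamma+2p\eps_0.
\]
The average size of $\what G$ is no larger than that of $G$. Off these events, $\what G$ still has size at most $p$. Therefore
\[
\P(Y\notin\what C(X))\le\alpha+\eps_0+K\sqrt{B/m}+\frac4m,
\qquad
\E|\what C(X)|\le\E|C(X)|+\gamma+2p\eps_0+\frac{4p}m.
\]
Since $p\le K\ell\log n$, we have $p\eps_0\le K(B/n+\sqrt{B/n})$. So all error terms are at most $K\sqrt{B/n}$. Taking the infimum over $C$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In each part we draw a feasible distribution at random. All probabilities below include this draw. It suffices to bound the average excess size of an arbitrary $\eps$-valid algorithm. Write $S=\what C(X)$.

\paragraph{(a)}
Take a shattered sequence with $d'=t\lfloor d/t\rfloor\ge d/2$ miss forks of shape $(k,r)$ and $d'$ hit forks of shape $(k',r')$, where $r-k=a$ and $r'-k'=b$. Let $x_i$ be the input and $A_i$ the set of labels of the $i$th fork, so that $|A_i|\le\rho$. Put $\lambda=t\rho$, and choose a set $J_i$ of $\lambda$ labels disjoint from $A_i$.

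\emph{The random distribution.} Divide the indices of each kind into blocks of size $t$. Independently in each block, choose a uniform \emph{special} index $i$ and a uniform label of $A_i$, and select the demand that contains this label. At all other indices, select the cheap demand. If $r=0$, the miss blocks have no special index. By shattering, some $C\in\mc C$ satisfies all the selected demands.

Let $\alpha'=\alpha/(1-1/t)$ if $r\ge1$, and $\alpha'=\alpha$ if $r=0$. Since $\alpha\le1-1/t$, we have $\alpha\le\alpha'\le\min\{1,\alpha+1/t\}$. To generate an example, draw an index $I$ that is a uniform miss index with probability $\alpha'$, and a uniform hit index otherwise. Set $X=x_I$. If the demand selected at $I$ contains a label, let $Y$ be that label. Otherwise draw $Y$ uniformly from $J_I$, and call the example \emph{noise}.

For every selection, noise has probability exactly $\alpha$, and $C$ covers all other examples. So the distribution is feasible, and
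\begin{equation}\label{eq:opt}
\OPT_\alpha\le\E|C(X)|\le\alpha'k+(1-\alpha')k'+M/t.
\end{equation}

\emph{The cost to the learner.} Let $I$ now be the test index. Let $\mc H$ consist of $I$, the training examples with their indices, and the algorithm's randomness. Thus $\mc H$ determines $S$. A noise label is uniform on $J_I$, so
\begin{equation}\label{eq:noise}
\lambda\,\P(\text{noise},\,Y\notin S\mid\mc H)\ge\lambda\,\P(\text{noise}\mid\mc H)-|S\cap J_I|.
\end{equation}
Let $E$ be the event that no training index lies in the block of $I$. Then $\P(E^c\mid I)\le nt/d'\le2nt/d$. The indices are independent of the selection. So on $E$, the choices made in this block are still uniform given $\mc H$, and each label of $A_I$ equals $Y$ with conditional probability at least $1/(t\rho)=1/\lambda$. Hence
\begin{equation}\label{eq:signal}
\lambda\,\P(\text{not noise},\,Y\notin S\mid\mc H)\ge|A_I|\mathbf 1_E-|S\cap A_I|.
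\end{equation}
Add \eqref{eq:noise} and \eqref{eq:signal}, and take expectations. Since $A_I$ and $J_I$ are disjoint and the algorithm is $\eps$-valid,
\[
\E|S|+\lambda(\alpha+\eps)\ge\lambda\alpha+\alpha'r+(1-\alpha')r'-2\rho nt/d.
\]
By \eqref{eq:opt}, the average excess size is at least $\alpha'a+(1-\alpha')b-M/t-t\rho(\eps+2n/d)$. Finally $|a-b|\le\rho$, because $a,b\ge-M$. So replacing $\alpha'$ by $\alpha$ costs at most $\rho/t$.

\paragraph{(b)}
The bound increases with $d$, so we may assume that $W(x_1,\dots,x_d)$ contains an $\ell$-pseudo-cube $V$. Let $\lambda=\lceil(\ell+1)/(1-\alpha)\rceil$, and let $J$ be a set of $\lambda$ labels that do not occur in $V$. Draw $v$ uniformly from $V$. An example has a uniform index $I$ and input $x_I$. With probability $1-\alpha$ its label is $v_I$, and otherwise it is noise, uniform on $J$. This distribution is feasible, with $\OPT_\alpha\le M$.

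Let $E$ be the event that the test index is not a training index, and add $v_{-I}$ to $\mc H$. On $E$, the label $v_I$ is conditionally uniform on at least $\ell+1$ labels. Hence
\[
\lambda\,\P(\text{not noise},\,Y\notin S\mid\mc H)\ge(\ell+1)\mathbf 1_E-|S\setminus J|.
\]
Inequality \eqref{eq:noise} holds with $J$ in place of $J_I$. Adding the two gives $\E|S|\ge(\ell+1)(1-n/d)-\lambda\eps$. The claim follows from $\lambda\le2(\ell+1)/(1-\alpha)$. \qed

\section{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:finite}}\label{app:exact}

We use three observations.
\begin{enumerate}[label=(O\arabic*),topsep=0pt]
\item If $\min\{a,b\}<-M$, then $\FD_{a,b}=0$. If $\max\{a,b\}>\ell$, then $\FD_{a,b}\le\DS_\ell$. Indeed, the forks of one kind then have more than $\ell$ labels each, and the product of their label sets is an $\ell$-pseudo-cube.
\item $(0,0)\in\mc P$. Take a nonempty set $C(x)$, and repeat forks at $x$ with label set $C(x)$ and $k=|C(x)|$. The single member $C$ satisfies all their demands.
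\item If $\mc C$ shatters arbitrarily long sequences of hit forks of a common shape with gain $b$, then $(b,b)\in\mc P$. Splitting the joint demand into its two parts turns a hit fork into a miss fork of the same shape, and preserves shattering. Do this to half of the forks.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) If every $\DS_\ell$ is infinite, let $d\to\infty$ and then $\eps\to0$ in Theorem~\ref{thm:lower}(b). This gives $\Gamma(\alpha)\ge\ell+1-M$ for every $\ell$.

Otherwise fix $\ell\ge M$ with $\DS_\ell<\infty$. By (O1) and (O2), $\mc P$ is finite and the maximum $\gamma$ in \eqref{eq:formula} is nonnegative. By (O1), condition \eqref{eq:hyp} holds for this $\gamma$ with a finite $\Delta$. Theorem~\ref{thm:upper} then gives $\Gamma(\alpha)\le\gamma$. For the reverse inequality, apply Theorem~\ref{thm:lower}(a) to a maximizing pair. Let $d\to\infty$, then $\eps\to0$, and then $t\to\infty$.

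(b) The upper bound is Theorem~\ref{thm:upper}. By (O1), $\Delta_\gamma$ equals either $\DS_\ell$, or $\FD_{a,b}$ for one of the finitely many pairs in $[-M,\ell]^2$ with $g:=\alpha a+(1-\alpha)b-\gamma>0$. For such a pair, fix an integer $t\ge\max\{6\rho/g,1/(1-\alpha)\}$, and let $c\le\min\{1/t,\ g/(9t\rho)\}$. If $1\le n\le c\,\FD_{a,b}$, we may use $d=\lceil n/c\rceil$ in Theorem~\ref{thm:lower}(a). This gives $\mc E_n(\alpha,c)\ge\gamma+g/3>\gamma+c$. The case of $\DS_\ell$ follows in the same way from Theorem~\ref{thm:lower}(b), since $\ell+1-M>\gamma$. Take the smallest of these finitely many constants $c$. In particular, $\Delta_\gamma=\infty$ implies $\Gamma(\alpha)\ge\gamma+c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
(a) We have $\DS_\ell=0$ for $\ell\ge L$, so the upper bound follows as above. For the lower bound, let $d\to\infty$ and $\eps\to0$ in Theorem~\ref{thm:lower}(a).

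(b) View $\mc C$ as a class of functions with at most $2^L$ values. If its Natarajan dimension were $N<\infty$, it would have at most $d^N4^{LN}$ restrictions to any $d$ inputs \citep{natarajan1989}. This contradicts infinite VC dimension. By the pigeonhole principle, there are therefore two sets $A\ne A'$ such that $\mc C$ realizes every pattern of $A$ and $A'$ on arbitrarily large sets of inputs. Say $|A|\le|A'|$, and pick $y\in A'\setminus A$. At each of these inputs take the hit fork with $k=|A|$, labels $A\cup\{y\}$, and $y_1\in A$. These forks are shattered and have gain $1$, so $(1,1)\in\mc P$ by (O3). Now apply Theorem~\ref{thm:lower}(a) with $\rho=M+1$ and $t=\max\{4M+4,\lceil1/(1-\alpha)\rceil\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:curves}}\label{app:curves}

If $(a,b)\in\mc P$ and $a<b$, then $(b,b)\in\mc P$ by (O3), and this pair gives a larger value. So the maximum in \eqref{eq:formula} needs only pairs with $a\ge b$. This proves necessity.

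For sufficiency, discard the pairs with $a_j<0$, which are dominated by $(0,0)$. Put $c_j=a_j-b_j$, and choose disjoint sets $A_j$ of $a_j+1$ public labels. For each $j$ and each finite partial function $f$ from $\mc X$ to $A_j$, reserve new private labels $\tau_0,\dots,\tau_{c_j}$, and define
\[
C_{j,f}(x)=\begin{cases}\{f(x),\tau_1,\dots,\tau_{c_j}\}&\text{if $f(x)$ is defined},\\ \{\tau_0\}&\text{otherwise.}\end{cases}
\]
This uses countably many labels, and $M=1+\max_jc_j$.

\emph{A list DS dimension is finite.} Let $\ell=M+\sum_j|A_j|$. An $\ell$-pseudo-cube contains a word whose first label is private. This label determines the member of the class, so at most $M$ labels can accompany it in a second coordinate. Hence $\DS_\ell\le1$.

\emph{Each $(a_j,b_j)$ lies in $\mc P$.} At distinct inputs, take miss forks of shape $(1,a_j+1)$ and hit forks of shape $(c_j+1,a_j+1)$, all with label set $A_j$. Given a selection of demands, let $f$ equal the selected label where there is one, and leave it undefined elsewhere. Then $C_{j,f}$ satisfies the selection.

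\emph{Every pair in $\mc P$ is dominated.} Consider a shattered sequence with gains $(a,b)$ and at least two forks of each kind. Suppose that some fork contains a private label. Selecting its demand determines the member of the class, which must then satisfy every demand of every other fork. A fork whose demands are all satisfied by one member has gain at most $0$. So $a,b\le0$.

Otherwise all labels are public. Any two labels from different terms of the sequence are covered by a common member, so they belong to the same $A_j$. At least two terms carry labels, so all labels lie in a single $A_j$. Each fork therefore has at most $a_j+1$ labels. Miss forks have $k\ge1$, since all sets are nonempty. Hit forks have $k\ge c_j+1$, since every set that meets $A_j$ has that size. So $a\le a_j$ and $b\le b_j$.

Theorem~\ref{thm:exact}(a) now gives $\Gamma(\alpha)=\max\{0,\ \max_j(\alpha a_j+(1-\alpha)b_j)\}=g(\alpha)$. \qed

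\end{document}
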